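# One backpropagated vector suffices: a short proof of sharp gradient bounds for random orthogonal additive networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceni's random orthogonal additive networks come with depth-independent upper and lower bounds on their input-output Jacobian. This paper derives such bounds by applying the triangle inequality to a single backpropagated vector. No auxiliary lemma is needed, and the feedforward and recurrent models are covered at once. The lower bound printed in the original theorem is false, so the theorem cannot be proved literally. We give a counterexample and prove the best possible replacement under the same hypotheses. The replacement is still positive and independent of depth, and it holds for every singular value rather than only the largest. The upper bound is proved with its original constant. The argument also determines exactly which sequences of layer widths guarantee a nonvanishing Jacobian.

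## I. Introduction

Training a deep neural network (NN) by backpropagation involves multiplying one Jacobian per layer. The product may shrink or grow exponentially with depth, which is the vanishing/exploding (V/E) gradient problem [2]. One remedy is to keep its singular values near 1, a property called dynamical isometry [3].

Ceni [1] pursues this by making each layer a convex combination of a nonlinear map and a fixed semi-orthogonal matrix, called a filter. The nonlinear map receives a weight inversely proportional to the depth. The feedforward and recurrent models are named roaFNN and roaRNN. The main theorem of [1] bounds the norm of the roaFNN Jacobian on both sides, and a companion theorem bounds all singular values for the roaRNN. References to [1] concern the arXiv text of October 2022; later versions have not been compared.

### A. Related works

The only earlier proof of these bounds known to us is that of [1]. The feedforward case rests on three lemmas: two recursions for norms of partial matrix products, and an invariance of the norm under multiplication by a filter. The recurrent case needs three more, which invert each layer's Jacobian by a Neumann series. The finite-depth products appearing below occur as correct intermediate steps of those proofs, for the norm in the feedforward case and for all singular values in the recurrent case.

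For identity skip connections, two-sided estimates of this kind are well known. Hardt and Ma [4] treat linear residual networks. Bartlett, Evans and Long [5] apply the triangle inequality to near-identity maps and iterate it along the layers. Behrmann et al. [7, Lemma 2] give the corresponding bi-Lipschitz constants. Closest to our argument, Zaeemzadeh, Rahnavard and Shah [6, Corollary 1] bound the change in norm of the backpropagated gradient across one residual block. **The one-step estimate below is this familiar idea**, adapted to rectangular filters.

Other analyses of nearly orthogonal Jacobians invoke perturbation theorems, such as the Bauer–Fike theorem in [8] and Weyl's inequality in [9]. None is needed here.

Massucco, Murari and Schönlieb [10] intersect the pulled-back subspaces on which individual layers are isometric. Our treatment of arbitrary widths uses the same kind of intersection, together with a dimension count.

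### B. Original contributions

This paper provides:

- a single short proof of the upper bound of [1] and of the corrected lower bound, for both models (Theorems II.1 and III.1, proved in Appendix A);
- an example which refutes the printed lower bound and shows that the corrected constants are optimal (Proposition II.2);
- an answer to the question, raised in [1], of whether the widths must be nonincreasing (Theorem II.3).

## II. Bounding the Jacobian of deep feedforward NNs

### A. Background

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. A roaFNN of depth $L\ge2$ has states $x_l\in\mathbb R^{N_l}$ satisfying

$$x_{l+1}=\alpha\,\phi(W_lx_l+b_l)+(1-\alpha)O_lx_l,\qquad l=0,\dots,L-1. \tag{1}$$

The activation $\phi$ acts entrywise, and $\phi'$ takes values in $[0,r]$. At a corner, as for ReLU, any value in $[0,r]$ may be assigned to $\phi'$.

Each filter $O_l$ is *semi-orthogonal*: $O_lO_l^T=I$ if $N_{l+1}\le N_l$, and $O_l^TO_l=I$ otherwise. In particular,

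$$\|O_l^Tv\|\le\|v\|,\quad\text{with equality for all }v\text{ if }N_{l+1}\le N_l. \tag{2}$$

The filters are drawn at random in [1], but the theorems below hold for every choice. We write

$$n=L-1,\qquad \alpha=\frac{\rho}{n},\qquad \sigma=\max_l\|W_l\|,\qquad c=\rho(1+r\sigma),$$

where $\rho>0$. Since (1) is a convex combination, $\alpha\le1$. A bound is *depth-independent* if it depends only on $\rho$, $r$ and $\sigma$.

**Definition II.1.** Let $D_l=\operatorname{diag}\bigl(\phi'(W_lx_l+b_l)\bigr)$. The *input-output Jacobian* (IOJ) is

$$J=\frac{\partial x_L}{\partial x_1}=A_n\cdots A_1,\qquad A_l=(1-\alpha)O_l+\alpha D_lW_l.$$

### B. The printed bounds

Theorem II.1 of [1] makes two claims. The first is $\|J\|\le e^{\rho(r\sigma-1)}$. The second is that, if $c<n$ and the widths are nonincreasing, then

$$\|J\|\ge e^{-c}. \tag{3}$$

Claim (3) is false, as Proposition II.2 shows. The last step of its derivation uses $(1+a/n)^{n+1}>e^a$ with $a=-c$. For $-n<a<0$ the opposite holds, because $(1+a/n)^{n+1}<(1+a/n)^n<e^a$.

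### C. The proposed proof

We follow an error vector backwards through the network. When the widths are nonincreasing, each transposed filter preserves its length. One layer therefore multiplies that length by $1-\alpha$, up to an error of at most $\alpha r\sigma$. Multiplying over the layers gives the following theorem, whose proof is in Appendix A.

**Theorem II.1.** *Consider model (1) with $0<\alpha=\rho/n\le1$ and any input.*

*(i) For arbitrary widths,*

$$\|J\|\le\Bigl(1+\frac{\rho(r\sigma-1)}{n}\Bigr)^n\le e^{\rho(r\sigma-1)}. \tag{4}$$

*(ii) If $c<n$ and $N_1\ge\dots\ge N_L$, then each of the $N_L$ singular values of $J$, and in particular $\|J\|$, is at least*

$$\Bigl(1-\frac cn\Bigr)^n\ge\Bigl(1-\frac cm\Bigr)^m>0. \tag{5}$$

*Here $m$ is any real number with $c<m\le n$. The choice $m=\lfloor c\rfloor+1$ is always allowed and gives a depth-independent bound.*

**Remark II.1.** If $n\ge2c$, taking $m=2c$ gives the lower bound $4^{-c}$. Moreover, $(1-c/n)^n\to e^{-c}$ as $n\to\infty$. The printed constant is thus the correct infinite-depth limit, and the conclusion of [1] that the IOJ neither vanishes nor explodes survives.

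The next example, checked in Appendix B, shows that nothing stronger is true.

**Proposition II.2.** *Fix $\rho,r>0$, $\sigma\ge0$ and $L\ge2$. Take equal widths, any orthogonal filters, and*

$$\phi=r\tanh,\qquad x_0=0,\qquad b_l=0,\qquad W_l=\varepsilon\sigma O_l,$$

*with $\varepsilon\in\{+1,-1\}$. Then every singular value of $J$ equals $|1-\alpha+\varepsilon\alpha r\sigma|^n$. Consequently:*

*(a) claim (3) fails at every depth with $c<n$;*

*(b) the finite-depth bounds in (4) and (5) are attained;*

*(c) the best depth-independent constants in Theorem II.1 are $e^{\rho(r\sigma-1)}$ and $(1-c/m)^m$ with $m=\lfloor c\rfloor+1$.*

**Remark II.2.** For $\rho=r=\sigma=1$, $L=4$ and $\varepsilon=-1$, we get $\|J\|=1/27\approx0.037$, whereas (3) claims at least $e^{-2}\approx0.135$. This happens for every draw of the filters.

**Remark II.3.** The condition $\alpha\le1$ is not repeated in the theorem of [1], but it belongs to the model and is used in the proof there. It cannot be dropped. For $r=\sigma=1$, $\rho=2$, $L=2$ and $\varepsilon=-1$, we get $\|J\|=3>1=e^{\rho(r\sigma-1)}$.

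### D. Layers of arbitrary width

The remark following the main theorem of [1] suggests that nonincreasing widths are unnecessary. The answer depends on the output width minus the total increase in width:

$$k=N_L-\sum_{l=1}^{n}\max(N_{l+1}-N_l,\,0).$$

The following result is proved in Appendix C.

**Theorem II.3.** *Let $c<n$ and let the widths be arbitrary. If $k\ge1$, the $k$ largest singular values of $J$ are at least $(1-c/n)^n$. Conversely, for any widths there are filters and weights for which $J$ has rank $\max(k,0)$. In particular, $J$ can be zero when $k\le0$.*

**Remark II.4.** If the widths are nondecreasing, or first nonincreasing and then nondecreasing, then $k=\min_{1\le l\le L}N_l$. So the suggestion of [1] is right for such networks, with the corrected constant. It fails for general widths.

## III. Bounding the Jacobian of recurrent NNs

A roaRNN driven by inputs $u_1,\dots,u_L$ evolves by

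$$x_{l+1}=\alpha\,\phi(W_hx_l+b_h+W_iu_{l+1})+(1-\alpha)Ox_l,$$

with $O$ orthogonal. For fixed inputs this is model (1) with equal widths, $W_l=W_h$, $O_l=O$ and $b_l=b_h+W_iu_{l+1}$. Theorem II.1 therefore contains the following corrected form of [1, Theorem III.1].

**Theorem III.1.** *Let $\sigma=\|W_h\|$, $c<n$ and $m=\lfloor c\rfloor+1$. For every initial state and input sequence, all singular values of the IOJ of a roaRNN lie in*

$$\Bigl[\bigl(1-\tfrac cn\bigr)^n,\ \bigl(1+\tfrac{\rho(r\sigma-1)}n\bigr)^n\Bigr]\subseteq\Bigl[\bigl(1-\tfrac cm\bigr)^m,\ e^{\rho(r\sigma-1)}\Bigr].$$

**Remark III.1.** Proposition II.2 applies with $W_h=\varepsilon\sigma O$ and zero inputs. Both endpoints of the first interval are therefore attained, and the lower endpoint $e^{-c}$ stated in [1] fails here too.

## IV. Conclusion

The gradient bounds for random orthogonal additive networks reduce to one inequality for the length of a backpropagated vector. It gives the original upper bound and the optimal lower bound, and it treats both architectures without matrix inverses or perturbation theorems. These are worst-case statements in terms of the current weight norm $\sigma$. They do not address how that norm changes during training.

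## Appendix A. Proof of Theorem II.1

Take a unit vector $v_L\in\mathbb R^{N_L}$ and set $v_l=A_l^Tv_{l+1}$ for $l=n,\dots,1$, so that $v_1=J^Tv_L$. Since $\|W_l^TD_l\|\le r\sigma$ and $1-\alpha\ge0$, the triangle inequality gives

$$\Bigl|\,\|v_l\|-(1-\alpha)\|O_l^Tv_{l+1}\|\,\Bigr|\le\alpha r\sigma\,\|v_{l+1}\|. \tag{6}$$

**Upper bound.** By (2) and (6), $\|v_l\|\le(1-\alpha+\alpha r\sigma)\|v_{l+1}\|$. Hence $\|J^Tv_L\|\le(1-\alpha+\alpha r\sigma)^n$. Since $\|J\|=\|J^T\|$ and $1+t\le e^t$, this proves (4).

**Lower bound.** For nonincreasing widths, equality holds in (2), so (6) gives $\|v_l\|\ge(1-c/n)\|v_{l+1}\|$. The factor is positive, so $\|J^Tv_L\|\ge(1-c/n)^n$. Each singular value of $J$ equals $\|J^Tv_L\|$ for a suitable unit vector $v_L$. Finally, $n/m\ge1$, so Bernoulli's inequality gives $(1-c/n)^{n/m}\ge1-c/m>0$. Raising this to the power $m$ proves (5). ∎

## Appendix B. Proof of Proposition II.2

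All states are zero, so $D_l=rI$ and

$$J=(1-\alpha+\varepsilon\alpha r\sigma)^n\,O_n\cdots O_1.$$

The product of the filters is orthogonal, which gives the singular values.

For $\varepsilon=-1$ and $c<n$, they equal $(1-c/n)^n$. This is strictly less than $e^{-c}$, because $1-t<e^{-t}$ for $t>0$. That proves (a) and the lower half of (b). Choosing $n=\lfloor c\rfloor+1$ proves the lower half of (c).

For $\varepsilon=+1$ and $\alpha\le1$, they equal $(1+\rho(r\sigma-1)/n)^n$, which tends to $e^{\rho(r\sigma-1)}$ as $n\to\infty$. This proves the remaining halves. ∎

## Appendix C. Proof of Theorem II.3

**Lower bound.** Define $v_l$ as in Appendix A, now for arbitrary $v_L$. Each $v_l$ depends linearly on $v_L$.

Whenever $N_{l+1}>N_l$, require $v_{l+1}$ to lie in the range of $O_l$. This imposes $N_{l+1}-N_l$ homogeneous linear equations on $v_L$. It also ensures $\|O_l^Tv_{l+1}\|=\|v_{l+1}\|$, since $\|O_l^TO_lw\|=\|w\|=\|O_lw\|$ for every $w$. At the other layers this equality holds by (2).

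The common solutions form a subspace $V$ of dimension at least $k$. Iterating (6) gives

$$\|J^Tv\|\ge\lambda\|v\|\quad\text{for all }v\in V,\qquad\text{where }\lambda=(1-c/n)^n>0.$$

Suppose fewer than $k$ singular values were at least $\lambda$. Some nonzero $v\in V$ would then be orthogonal to all their left singular vectors, and would satisfy $\|J^Tv\|<\lambda\|v\|$. This is a contradiction.

**Converse.** Take all weights zero, so that $J^T=(1-\alpha)^nO_1^T\cdots O_n^T$ with $\alpha<1$. Define $O_l^T:\mathbb R^{N_{l+1}}\to\mathbb R^{N_l}$ as follows:

- if $N_{l+1}\le N_l$, it appends $N_l-N_{l+1}$ zeros at the end;
- otherwise, it deletes the first $N_{l+1}-N_l$ coordinates.

Both maps are semi-orthogonal. The original $N_L$ coordinates always precede the appended zeros, so they are the first to be deleted. There are $N_L-k$ deletions in total. Exactly $\max(k,0)$ original coordinates survive, and this number is the rank of $J$. ∎
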